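# A Threshold in the Linear Programming Bounds for Multiple $b$-Burst Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes correcting $t$ bursts of exactly $b$ insertions or deletions are bounded by two linear programs, one for each type of error, and the Hamming bound lies between their values. We ask when these values agree with the Hamming bound to exponential order. We fix the alphabet size $q\ge2$ and the burst length $b\ge2$, and let $t/m\to\gamma\in(0,q-1)$, where $m$ is the length of the shorter word. For insertions, we prove that agreement holds if and only if $\gamma$ is at most an explicit algebraic number $\gamma_{q,b}$. For deletions, agreement fails above the same number and holds up to $\eta_b\gamma_{q,b}$, where $\eta_b>0$ and $\eta_b\to1$ as $b\to\infty$. In the ranges of agreement, this determines the list-decoding capacities exactly. The threshold comes from a change of sign in the Möbius polynomials of burst-deletion balls.

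## I. Introduction

In DNA-based storage, symbols are often lost or inserted in consecutive groups. A basic model allows $t$ bursts, each of exactly $b$ symbols. Wang, Kong, Yaakobi, and Duman [1] recently bounded codes for this model by constructing feasible solutions of a linear program.

For fixed $q$, $t$, and $b$, their general bound has a curious form. In terms of the received length $m$, it is asymptotic to the Hamming bound for $t$ substitutions at length $m+t$, in which $b$ does not appear. We ask how long this coincidence lasts as the number of bursts grows. We show that the optimum of the program keeps the Hamming exponent up to a positive density of bursts, and that for every $b\ge2$ it later departs from it.

### A. Previous Work and Relevant Results

Let $\Sigma_q=\{0,\dots,q-1\}$ and $n=m+tb$. For $\mathbf x\in\Sigma_q^n$, the ball $D_t^b(\mathbf x)\subseteq\Sigma_q^m$ consists of the words left after deleting $t$ disjoint blocks of $b$ consecutive symbols. Put $I_t^b(\mathbf y)=\{\mathbf x:\mathbf y\in D_t^b(\mathbf x)\}$. Let $M_q(n,(t,b))$ be the largest number of words of length $n$ with pairwise disjoint deletion balls.

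We study the programs

$$
\begin{aligned}
\nu_D&=\max\{z(\Sigma_q^n): z(I_t^b(\mathbf y))\le1\ \ \forall\mathbf y\}=\min\{w(\Sigma_q^m): w(D_t^b(\mathbf x))\ge1\ \ \forall\mathbf x\},\\
\nu_I&=\max\{z(\Sigma_q^m): z(D_t^b(\mathbf x))\le1\ \ \forall\mathbf x\}=\min\{w(\Sigma_q^n): w(I_t^b(\mathbf y))\ge1\ \ \forall\mathbf y\}.
\end{aligned}
$$

Here $z$ and $w$ are nonnegative weights, the weight of a set is the sum over its elements, and the two forms agree by duality. Clearly $M_q(n,(t,b))\le\nu_D$, while $\nu_I$ bounds burst-insertion-correcting codes of length $m$.

Kulkarni and Kiyavash [2] introduced $\nu_D$ for $b=1$. Schoeny *et al.* [3] applied it to one burst, and Wang *et al.* [1] to several. The method is developed for general channels in [4].

Lan, Sun, Yu, and Ge [5, Theorem III.2] proved that every insertion ball has size

$$
|I_t^b|=q^{t(b-1)}\sum_{i=0}^t\binom{m+t}{i}(q-1)^i,
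$$

and they noted that the resulting sphere-packing bound does not depend on $b$. The constant weight $1/|I_t^b|$ on $\Sigma_q^n$ gives

$$
\nu_I\ \le\ V\triangleq\frac{q^n}{|I_t^b|}=\frac{q^{m+t}}{\sum_{i=0}^t\binom{m+t}{i}(q-1)^i}\ \le\ \nu_D. \tag{1}
$$

If $t/m\to\gamma\in(0,q-1)$, then $V=q^{mR_q(\gamma)+o(m)}$, where

$$
R_q(\gamma)\triangleq(1+\gamma)\Big(1-H_q\Big(\frac{\gamma}{1+\gamma}\Big)\Big)
$$

and $H_q$ is the $q$-ary entropy function.

The exponents of $\nu_I$ and $\nu_D$ are list-decoding capacities (Proposition 1 below). The closest earlier result is due to Con, Doron, and Ribeiro [6]. For $q=2$ and $b=1$, they showed that the insertion capacity is $R_2(\gamma)$ on the whole range, using codewords drawn from a two-state Markov chain. We are not aware of an exact value of either exponent for $b\ge2$ at positive rate and positive burst density.

### B. Our Results

Fix $q,b\ge2$ and put $\theta=1-1/q$. Let $p_b$ be the unique root in $(0,1)$ of

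$$
b^bp=(b-1)^{b-1}(1-p)^b,\qquad\text{and let}\qquad\gamma_{q,b}\triangleq\frac{\theta p_b}{1-\theta p_b}.
$$

For example, $\gamma_{2,2}=(4\sqrt2-5)/7\approx0.0938$. As $b\to\infty$, we have $b\gamma_{q,b}\to\theta\kappa$, where $\kappa=0.2784\ldots$ solves $\kappa e^{\kappa+1}=1$.

For $t/m\to\gamma\in(0,q-1)$, we prove the following.

- **Insertions.** We have $\nu_I=q^{mR_q(\gamma)+o(m)}$ if and only if $\gamma\le\gamma_{q,b}$. The list-decoding capacity for $b$-burst insertions thus equals $R_q(\gamma)$ up to $\gamma_{q,b}$ and is strictly smaller beyond it.

- **Deletions.** There are numbers $\eta_b\in(0,1)$, independent of $q$ and tending to $1$ as $b\to\infty$, such that $\nu_D=q^{mR_q(\gamma)+o(m)}$ for $\gamma\le\eta_b\gamma_{q,b}$. In this range we obtain the list-decoding capacity, as well as the best exponent that the program of [1] can give for $M_q(n,(t,b))$. For $\gamma>\gamma_{q,b}$, the value $\nu_D$ is exponentially larger than $V$.

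- **Weights on deletion balls.** Both results rest on polynomials $F_p(\mathbf y)$ obtained by inverting the maximal representations of [1]. They are positive on all words when $p<p_b$. For $p_b<p<1$, a version of them with a fixed prefix takes negative values.

**Table I.** Exponents compared with $R_q(\gamma)$, for $q,b\ge2$.

| Range | Exponent of $\nu_I$ | Exponent of $\nu_D$ | Reference |
|---|---|---|---|
| $0<\gamma\le\eta_b\gamma_{q,b}$ | equal | equal | Theorems 2 and 3 |
| $\eta_b\gamma_{q,b}<\gamma\le\gamma_{q,b}$ | equal | not determined | Theorem 2 |
| $\gamma_{q,b}<\gamma<q-1$ | strictly smaller | strictly larger | Theorem 4 |

Section II fixes notation. Section III constructs the weights and studies their sign. Sections IV and V treat densities below and above the threshold, and Section VI lists open problems.

## II. Notations and Preliminaries

Throughout, $q,b\ge2$. Asymptotic notation refers to $m\to\infty$ with $q,b$ fixed and $t/m\to\gamma$, unless we say otherwise. We write $\mathbf x_{[k]}$ for the prefix of length $k$, $\varnothing$ for the empty word, and $[\mathcal E]$ for the indicator of a statement $\mathcal E$. Differentiation gives

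$$
R_q(\gamma)=\max_{0<p\le1}\{1+\log_q(1-\theta p)+\gamma\log_qp\}, \tag{2}
$$

with the maximum at $p(\gamma)\triangleq\gamma/(\theta(1+\gamma))$. Note that $\gamma\le\gamma_{q,b}$ if and only if $p(\gamma)\le p_b$.

**Lemma 1.** For $0<p<1$, the inequality $1+p\rho+p\rho^b\le\rho$ has a positive solution if and only if $p\le p_b$. For $p=p_b$, the number $\rho_b=b/((b-1)(1-p_b))$ is a solution, and $p_b\rho_b^{b-1}<1/b$. Moreover, $1/4<bp_b<1/2$ and $bp_b\to\kappa$ as $b\to\infty$.

*Proof.* With $r=(1-p)\rho$, the inequality becomes $p(1-p)^{-b}\le(r-1)/r^b$. The right side has maximum $(b-1)^{b-1}/b^b$, attained at $r=b/(b-1)$. The equation for $p_b$ gives

$$
p_b\rho_b^{b-1}=\frac{1-p_b}{b},\qquad bp_b=(1-1/b)^{b-1}(1-p_b)^b.
$$

The last expression lies strictly between $(1-bp_b)/e$ and $1/2$, which gives the bounds. It also shows that every limit point $c$ of $bp_b$ satisfies $c=e^{-1-c}$. ∎

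A code in $\Sigma_q^n$ has *list size $L$ for deletions* if each $I_t^b(\mathbf y)$ contains at most $L$ codewords. A code in $\Sigma_q^m$ has *list size $L$ for insertions* if the same holds for each $D_t^b(\mathbf x)$. The *capacity* is the supremum of the asymptotic rates attainable with bounded list size. The following rounding argument is standard.

**Proposition 1.** The insertion and deletion capacities are $\liminf\frac1m\log_q\nu_I$ and $\liminf\frac1n\log_q\nu_D$, respectively.

*Proof.* Let $\nu$ be the value of either program. Weight $1/L$ on each codeword is feasible, so a code has at most $L\nu$ words.

Conversely, take an optimal $z$, which satisfies $z\le1$. Keep each word independently with probability $q^{-\varepsilon n}$ times its weight. A given ball contains at least $L$ kept words with probability at most $q^{-\varepsilon nL}$. For $L=\lceil2/\varepsilon\rceil$, with high probability no ball does. If $q^{-\varepsilon n}\nu\to\infty$, then with high probability at least half this many words are kept. ∎

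Write $\mathbf y\preceq\mathbf x$ if

$$
\mathbf x=B_1y_1B_2y_2\cdots B_ky_k,\qquad k=|\mathbf y|, \tag{3}
$$

where each $B_j$ is a possibly empty concatenation of blocks of length $b$, none of which begins with $y_j$. These are the maximal compact representations of [1, Proposition 2] that have no burst at the right end.

The factorization (3) is unique, since it is produced by a greedy scan: keep the current symbol if it is the next symbol of $\mathbf y$, and otherwise skip $b$ symbols. By induction on $j$, this scan places $y_j$ no later than any deletion pattern does. Hence

$$
\mathbf y\in D_t^b(\mathbf x)\ \Longrightarrow\ \mathbf y\preceq\mathbf x_{[m+kb]}\ \text{ for some }0\le k\le t. \tag{4}
$$

## III. Weights on $(t,b)$-Burst-Deletion Balls and Their Sign

In this section we first find weights that sum to one below every word. We then study the values of the parameter for which they are positive.

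For a word $\mathbf s$ and a symbol $a$, let $d(\mathbf s,a)=1$ if $|\mathbf s|\ge b$ and the $b$-th symbol from the end of $\mathbf s$ differs from $a$. Otherwise let $d(\mathbf s,a)=0$. Let $\mathbf s^-$ be $\mathbf s$ without its last $b$ symbols. On formal linear combinations of words, define the linear operator

$$
S_a(\mathbf s)=\mathbf sa-p\,d(\mathbf s,a)\,\mathbf s^-a.
$$

**Definition 1.** For $\mathbf y=y_1\cdots y_k$, let $F_p(\mathbf s;\mathbf y)$ be the sum of the coefficients of $S_{y_k}\cdots S_{y_1}(\mathbf s)$. Put $F_p(\mathbf y)=F_p(\varnothing;\mathbf y)$.

Equivalently, $F_p(\mathbf s;\varnothing)=1$ and

$$
F_p(\mathbf s;a\mathbf y)=F_p(\mathbf sa;\mathbf y)-p\,d(\mathbf s,a)F_p(\mathbf s^-a;\mathbf y). \tag{5}
$$

If $|\mathbf s|\ge b|\mathbf y|$, only the last $b|\mathbf y|$ symbols of $\mathbf s$ matter. We may therefore also allow $\mathbf s$ to be infinite to the left.

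**Lemma 2.** For every word $\mathbf x$,

$$
\sum_{\mathbf y\preceq\mathbf x}p^{(|\mathbf x|-|\mathbf y|)/b}F_p(\mathbf y)=1. \tag{6}
$$

*Proof.* Let $Z(\mathbf x)=\sum_{\mathbf y\preceq\mathbf x}p^{(|\mathbf x|-|\mathbf y|)/b}\,\mathbf y$. Separating the factorizations (3) according to whether $B_k$ is empty gives

$$
Z(\mathbf sa)=Z(\mathbf s)a+p\,d(\mathbf s,a)Z(\mathbf s^-a).
$$

That is, $Z(S_a\mathbf s)=Z(\mathbf s)a$. Hence the linear map $\mu(\mathbf y)=S_{y_k}\cdots S_{y_1}(\varnothing)$ satisfies $Z\mu(\mathbf y)=\mathbf y$.

Both maps act on the finite-dimensional space spanned by the words of length at most $|\mathbf x|$. So we also have $\mu Z(\mathbf x)=\mathbf x$. Summing the coefficients on both sides gives (6). ∎

**Example 1.** Let $b=2$ and $\mathbf x=0011$. The words $\mathbf y\preceq\mathbf x$ are $0011$, $11$, and $01$. Their values of $F_p$ are $1-2p$, $1$, and $1$, and (6) reads $(1-2p)+p+p=1$.

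**Remark 1.** Lemma 2 is a Möbius inversion, in the spirit of Björner's formula for subword order [7]. For $b=1$, the same definition gives $F_p(\mathbf y)=(1-p)^{r-1}$, where $r$ is the number of runs of $\mathbf y$. This is a Markov weight of the kind used in [6], and it is positive for all $p<1$. The next theorem shows how $b\ge2$ differs.

**Theorem 1.**

1. Let $0<p_*<p_b$ and $0\le p\le p_*$. Then $F_p(\mathbf y)>0$ for all $\mathbf y$. The ratios $r_p(\mathbf y,a)=F_p(\mathbf ya)/F_p(\mathbf y)$ satisfy

$$
|r_p(\mathbf y,a)-1|\le\frac{p}{bp_b},\qquad\Big|\frac1q\sum_{a}r_p(\mathbf y,a)-(1-\theta p)\Big|\le\Big(\frac{p_*}{p_b}\Big)^{(|\mathbf y|-b+1)/b}. \tag{7}
$$

2. Let $p_b<p<1$. Then there are binary words $\mathbf s,\mathbf y$ with $|\mathbf s|\ge b|\mathbf y|$ and $F_p(\mathbf s;\mathbf y)<0$.

We prove positivity by induction on successive ratios, as Shearer [8] and Scott and Sokal [9] do for independence polynomials. Here the ratios are governed by a matrix with signed entries and row sums one.

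Let $\mathbf s=x_{1-\ell}\cdots x_0$, where $0\le\ell\le\infty$, and let $x_1,x_2,\dots$ be further symbols. Put

$$
f_j=F_p(\mathbf s;x_1\cdots x_j),\qquad J_j=\{i:-\ell<i\le j,\ x_i\ne x_{j+1}\}.
$$

We define a matrix $P$, indexed by integers, one row at a time. For $j\le0$, let $P(j,h)=[h=j-1]$. For $j\ge0$, let

$$
Q_j(i)=P^{b-1}(j,i),\qquad\alpha_j=\sum_{i\in J_j}Q_j(i),
$$

$$
E_{j+1}(h)=[h=j]-p\sum_{i\in J_j}Q_j(i)P(i,h),\qquad P(j+1,h)=\frac{E_{j+1}(h)}{1-p\alpha_j}. \tag{8}
$$

The construction continues as long as the denominator is nonzero. By induction, row $j$ has sum one and has finite support in $\{j-1-kb:k\ge0\}$.

**Lemma 3.** If row $j\ge0$ is defined, then $f_{j+1}=(1-p\alpha_j)f_j$. If in addition $1-p\alpha_j=0$, then

$$
f_{j+2}=-pf_j\sum_{i\in J_{j+1}}(E_{j+1}P^{b-2})(i). \tag{9}
$$

*Proof.* Apply the operators to lists of positions instead of words, starting from the list of all integers at most $0$. Step $j+1$ appends $j+1$ to a list. It also produces the shortened term, with factor $-p$, exactly when the $b$-th entry from the end lies in $J_j$. The positions at most $-\ell$ are placeholders and are never removed.

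Let $\Omega_j$ be the combination obtained after $j$ steps, divided by $f_j$. For $j\le0$, let $\Omega_j$ be the list of integers at most $j$. Each $\Omega_j$ has coefficient sum one.

Assume inductively that $\Omega_i=\sum_hP(i,h)\,\Omega_h\,i$ for all $i\le j$. Expanding $b$ times gives

$$
\Omega_j=\sum_{i_1,\dots,i_b}P(j,i_1)P(i_1,i_2)\cdots P(i_{b-1},i_b)\ \Omega_{i_b}\,i_{b-1}\cdots i_1\,j.
$$

The $b$-th entry from the end is $i_{b-1}$, and removing $b$ entries leaves $\Omega_{i_b}$. So step $j+1$ sends $\Omega_j$ to $\sum_hE_{j+1}(h)\,\Omega_h\,(j+1)$, whose coefficient sum is $1-p\alpha_j$. This proves the first claim and continues the induction.

If this sum is zero, expand the new combination in the same way and apply step $j+2$. The unshortened terms sum to zero, and the shortened ones give (9). ∎

*Proof of Theorem 1, Part 1.* Take $\ell=0$, $\rho=\rho_b$, and $\zeta=p_b/p_*>1$. By Lemma 1,

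$$
1+p\rho+p\zeta\rho^b\le\rho. \tag{10}
$$

We show by induction that row $j$ is defined and satisfies

$$
N_j\triangleq\sum_h|P(j,h)|\,\zeta^{(j-1-h)/b}\le\rho.
$$

For $j\le0$ we have $N_j=1$. Suppose the bound holds up to $j$, and put $k(i)=(j-b+1-i)/b$. This is nonnegative on the support of $Q_j$. Multiplying $b-1$ rows gives

$$
\sum_iQ_j(i)=1,\qquad\sum_i|Q_j(i)|\zeta^{k(i)}\le\rho^{b-1}. \tag{11}
$$

Thus $|p\alpha_j|\le p\rho^{b-1}\le p/(bp_b)<1$, and row $j+1$ is defined.

Let $\beta=\sum_{i\in J_j}|Q_j(i)|\zeta^{k(i)+1}$. By (8),

$$
(1-p\alpha_j)N_{j+1}\le1+p\rho\beta.
$$

Every number $Q_j(i)+|Q_j(i)|\zeta^{k(i)+1}$ is nonnegative. Extending their sum from $J_j$ to all $i$ therefore gives $\alpha_j+\beta\le1+\zeta\rho^{b-1}$. Together with (10), this yields $1+p\rho\beta\le\rho(1-p\alpha_j)$. Hence $N_{j+1}\le\rho$.

By Lemma 3, the ratio $f_{j+1}/f_j$ is $1-p\alpha_j$. This proves positivity and the first bound in (7).

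Finally, $Q_j$ does not depend on $x_{j+1}$. Each position $1\le i\le j$ lies in $J_j$ for exactly $q-1$ values of $x_{j+1}$. So the average of $\alpha_j$ over $x_{j+1}$ is $\theta\big(1-\sum_{i\le0}Q_j(i)\big)$. By (11), the last sum has absolute value at most $\rho^{b-1}\zeta^{-(j-b+1)/b}$. Since $\theta p\rho^{b-1}<1$, the second bound follows. ∎

*Proof of Theorem 1, Part 2.* Take $\ell=\infty$ and $x_i=\lfloor i/b\rfloor\bmod2$. Suppose that $f_j\ge0$ for all $j$. We will deduce that $p\le p_b$. Write

$$
P(j,j-1-kb)=(-1)^ke_j(k),\qquad Q_j(j-b+1-kb)=(-1)^kv_j(k).
$$

Each $v_j(k)$ is a finite sum of products of $b-1$ numbers $e_i(\cdot)$. The position $j-b+1-kb$ lies in $J_j$ exactly when $k$ is even. Hence $\alpha_j=\sum_{k\text{ even}}v_j(k)$, and (8) becomes

$$
(1-p\alpha_j)\,e_{j+1}(l)=[l=0]+p\sum_{\substack{0\le k<l\\k\text{ even}}}v_j(k)\,e_{j+1-(k+1)b}(l-1-k). \tag{12}
$$

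As long as $f_1,\dots,f_j$ are positive, it follows that $e_i\ge0$ and $e_i(0)\ge1$ for all $i\le j$.

Suppose that $f_{j+1}$ is the first value to vanish. Then $(-1)^lE_{j+1}(j-lb)$ is the right side of (12), which is nonnegative and equals $1$ at $l=0$. So every term of the sum in (9) is nonnegative, and the term $i=j-b+2$ is positive. This gives $f_{j+2}<0$, a contradiction. Thus all $f_j$ are positive, and $p\alpha_j<1$ for every $j$.

Equation (12) computes $e_{j+1}$ from $(e_j,e_{j-1},\dots)$ by a rule that does not depend on $j$. On nonnegative arguments with $p\alpha_j<1$, this rule is nondecreasing in every entry. Since $e_1\ge e_0=e_{-1}=\cdots$, induction gives $e_{j+1}\ge e_j$ entrywise.

From $\sum_k(-1)^kv_j(k)=1$ we get $\alpha_j=\frac12\big(1+\sum_kv_j(k)\big)$. Since $b\ge2$ and $e_i(0)\ge1$, we also have $v_j\ge e_j$. Therefore $\sum_ke_j(k)<2/p$.

So $e_j$ increases to a limit $e$ with finite sum $\rho$, and $v_j$ increases to the $(b-1)$-fold convolution of $e$. By monotone convergence, $\alpha_j\to\alpha=(1+\rho^{b-1})/2$. Taking limits in (12) and then summing over $l$ gives

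$$
(1-p\alpha)\rho=1+p\alpha\rho,\qquad\text{that is,}\qquad\rho=1+p\rho+p\rho^b.
$$

Lemma 1 now gives $p\le p_b$. Hence for $p>p_b$ some $f_j$ is negative, and we truncate $\mathbf s$ to its last $bj$ symbols. ∎

The error terms in the second bound of (7) are summable over $|\mathbf y|$, and all ratios are at least $1/2$. Summing over one symbol at a time, we obtain a constant $C=C(b,p_*)\ge1$ such that

$$
C^{-1}\big(q(1-\theta p)\big)^j\le\sum_{\mathbf y\in\Sigma_q^j}F_p(\mathbf y)\le C\big(q(1-\theta p)\big)^j \tag{13}
$$

for all $j\ge0$ and $0\le p\le p_*$.

## IV. The Linear Programs Below the Threshold

In this section we turn the weights $F_p$ into feasible solutions of both programs.

### A. Burst Insertions

**Theorem 2.** Let $q,b\ge2$ and $t/m\to\gamma$, where $0<\gamma\le\gamma_{q,b}$. Then $\nu_I=q^{mR_q(\gamma)+o(m)}$. In particular, the list-decoding capacity for $b$-burst insertions is $R_q(\gamma)$.

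*Proof.* The upper bound is (1). For the lower bound, fix $0<p<p_b$ and let $z(\mathbf y)=(1-p)p^tF_p(\mathbf y)$, which is positive. By (4) and (6),

$$
z(D_t^b(\mathbf x))\le(1-p)p^t\sum_{k=0}^t\ \sum_{\substack{\mathbf y\preceq\mathbf x_{[m+kb]}\\|\mathbf y|=m}}F_p(\mathbf y)\le(1-p)\sum_{k=0}^tp^{t-k}\le1.
$$

So $z$ is feasible, and (13) gives

$$
\liminf\tfrac1m\log_q\nu_I\ge1+\log_q(1-\theta p)+\gamma\log_qp.
$$

Let $p$ increase to $p(\gamma)\le p_b$ and apply (2). ∎

### B. Burst Deletions

**Theorem 3.** There are numbers $\eta_b\in(0,1)$ for $b\ge2$, with $\eta_b\to1$ as $b\to\infty$, such that the following holds for every $q\ge2$. If $t/m\to\gamma$ and $0<\gamma\le\eta_b\gamma_{q,b}$, then $\nu_D=q^{mR_q(\gamma)+o(m)}$.

For $p<p_b$, the terms of (6) form a probability distribution on subsequences of $\mathbf x$. We try to tune $p$ so that about $t$ bursts are deleted. When $\mathbf x$ would need too large a value of $p$, we show that it has a subsequence in a small exceptional set. The next lemma makes this precise.

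**Lemma 4.** Let $p_0=p(\gamma)<p_1<p_b$ and $\sigma>0$. Suppose that every sufficiently long word $\mathbf y$ satisfies

$$
\frac1q\sum_a\Big(\frac{r_{p_1}(\mathbf y,a)}{r_{p_0}(\mathbf y,a)}\Big)^{\sigma}\le\Lambda\triangleq(1-\theta p_0)\,p_0^{\gamma}\,(p_0/p_1)^{\sigma\gamma}. \tag{14}
$$

Then $\nu_D\le q^{mR_q(\gamma)+o(m)}$.

*Proof.* Let $K=\lfloor\frac12\log_qn\rfloor$, $N=\lceil n/K\rceil$, and $\Delta=n^{2/3}$. Cut each $\mathbf x\in\Sigma_q^n$ into consecutive nonempty segments $\mathbf x^1,\dots,\mathbf x^N$ of length at most $K$.

For $k\le N$ and $0\le p\le p_1$, *experiment $(k,p)$* draws words $\mathbf y^i\preceq\mathbf x^i$ for $i\le k$, independently and with the probabilities in (6). For the tuple $Y=(\mathbf y^1,\dots,\mathbf y^k)$, let $|Y|$ be its total length and put $F_p(Y)=\prod_iF_p(\mathbf y^i)$. If $T$ bursts were deleted in total, then $Y$ has probability $p^TF_p(Y)$. Also $|Y|+bT\le n$, with equality when $k=N$.

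We assign an experiment to each $\mathbf x$.

**Case 1:** $\mathbb E|Y|\le m+\Delta$ in experiment $(N,p_1)$. The mean is continuous in $p$ and equals $n$ at $p=0$. We use $(N,p)$ with the least $p$ for which $\mathbb E|Y|=m+\Delta$. This $p$ depends only on the multiset of segments. It therefore lies in a set $\mathcal P$, independent of $\mathbf x$, of size at most $(n+1)^{2\sqrt n}=q^{o(m)}$.

**Case 2:** $\mathbb E|Y|>m+\Delta$ in experiment $(N,p_1)$. We use $(k,p_1)$ with the least $k$ for which $\mathbb E|Y|\ge m+\Delta$. Then $\mathbb E|Y|\le m+\Delta+K$.

Call a tuple *admissible* if it has at most $N$ parts, each of length between $1$ and $K$, and $m\le|Y|\le m+2\Delta$. The variance of $|Y|$ is at most $NK^2=o(\Delta^2)$. So in both cases, for large $m$, the outcome is admissible with probability at least $3/4$.

For admissible $Y$, let $\pi(Y)$ be the first $m$ symbols of the concatenation of its parts. If $Y$ is an outcome for $\mathbf x$, then $\pi(Y)\in D_t^b(\mathbf x)$. Indeed, its last symbol comes from a position $m+jb\le n$, and the rest of $\mathbf x$ forms $t-j$ further bursts. Define

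$$
w(\mathbf y)=\sum_{\substack{Y\text{ admissible}\\\pi(Y)=\mathbf y}}\left(2\sum_{p\in\mathcal P}p^{(n-|Y|)/b}F_p(Y)+\Big(4\Big(\frac{p_1}{p_0}\Big)^{t}\frac{F_{p_1}(Y)}{F_{p_0}(Y)}\Big)^{\sigma}\right).
$$

We check that $w$ is feasible. In Case 1, the first term contributes at least $2\cdot\frac34$ to $w(D_t^b(\mathbf x))$. In Case 2, identity (6) at $p_0$ gives

$$
\mathbb E\Big[\Big(\frac{p_0}{p_1}\Big)^T\frac{F_{p_0}(Y)}{F_{p_1}(Y)}\Big]=1.
$$

By Markov's inequality, the quantity in brackets is at most $4$ for some admissible outcome. That outcome has $T\le t$, so its second term is at least $1$.

It remains to bound the total weight. There are at most $(K+1)^N=q^{o(m)}$ choices for the lengths of the parts, so we fix one. By (13) and (2), the first terms sum to at most

$$
2|\mathcal P|\,C^Nq^{2\Delta}\max_{0<p\le1}p^{t-2\Delta}\big(q(1-\theta p)\big)^m=q^{mR_q(\gamma)+o(m)}.
$$

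By (14) and the boundedness of the ratios, the sum of $(F_{p_1}(\mathbf y)/F_{p_0}(\mathbf y))^\sigma$ over $\Sigma_q^j$ is $O((q\Lambda)^j)$. Since $N=o(m)$, the second terms sum to at most

$$
q^{o(m)}(p_1/p_0)^{\sigma t}(q\Lambda)^m=q^{mR_q(\gamma)+o(m)}.\qquad∎
$$

*Proof of Theorem 3.* The lower bound is (1). We verify (14) in two ranges, both uniformly in $q$.

First fix $b$, and take $p_1=p_b/2$ and $\sigma=1$. By (7) and Lemma 1, for small $\gamma$ and long $\mathbf y$ the left side of (14) is at most $(1-p_b/5)/(1-4p_0)$. We have $\gamma/(1+\gamma)\le p_0\le2\gamma$. So $p_0\to0$ and $\Lambda\to1$ as $\gamma\to0$, uniformly in $q$. Thus (14) holds for all $\gamma$ below a positive constant depending only on $b$. As $\gamma_{q,b}<1$, this gives a positive $\eta_b$ for every $b$.

Next fix $0<\eta<1$. We show that (14) can be met for all $0<\gamma\le\eta\gamma_{q,b}$ once $b$ is large in terms of $\eta$. In the rest of the proof, implied constants are absolute. Take

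$$
p_1=\frac{1+\eta}2\,p_b,\qquad\sigma=\sqrt b,\qquad u=p_0/p_1.
$$

Since $p_0\le\eta p_b/(1-p_b)$, for large $b$ we have $u\le u_0<1$, where $u_0$ depends only on $\eta$.

By (7), both ratios in (14) lie within $1/b$ of $1$. Hence

$$
(r_{p_1}/r_{p_0})^\sigma=1+\sigma(r_{p_1}-r_{p_0})+O(1/b).
$$

Averaging over $a$ and using (7) again, for long $\mathbf y$ the left side of (14) is at most

$$
\exp\big(-\sigma\theta p_1(1-u)+O(1/b)\big).
$$

On the other hand, $\gamma=\theta p_1u\,(1+O(1/b))$ and $p_0<1/(2b)$, so

$$
\ln\Lambda=\sigma\theta p_1u\ln u+O\Big(\frac{\ln b}b\Big).
$$

The function $1-u+u\ln u$ is positive and decreasing on $(0,1)$. Also $\sigma\theta p_1\ge1/(16\sqrt b)$ by Lemma 1. Therefore $\sigma\theta p_1(1-u+u\ln u)$ exceeds the error terms for large $b$, and (14) holds. Since $\eta<1$ was arbitrary, we may choose $\eta_b\to1$. ∎

**Corollary 1.** There is an absolute constant $c>0$ with the following property. Fix $q,b\ge2$ and let $t/n\to\xi$, where $0<b\xi\le c$. Then the list-decoding capacity for $b$-burst deletions equals

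$$
\big(1-(b-1)\xi\big)\Big(1-H_q\Big(\frac{\xi}{1-(b-1)\xi}\Big)\Big).
$$

The same quantity is an upper bound on $\limsup\frac1n\log_qM_q(n,(t,b))$.

*Proof.* Here $\gamma=\xi/(1-b\xi)$. Since $b\gamma_{q,b}>1/8$ and $\inf_b\eta_b>0$, Theorem 3 applies with $c=\frac1{16}\inf_b\eta_b$. Now use Proposition 1 and $M_q(n,(t,b))\le\nu_D$. ∎

**Remark 2.** By (1), no feasible solution of the deletion program gives a bound below $V$. For $t=b=2$, we have $V\sim2q^{n-2}/((q-1)^2n^2)$. The expression in [1, Corollary 2] is smaller than this by a factor $q^2$. That factor appears in [1, Theorem 10] but is omitted in the proof of the corollary. We do not use that corollary.

## V. The Linear Programs Above the Threshold

In this section we show that beyond $\gamma_{q,b}$ both inequalities in (1) are exponentially loose.

**Theorem 4.** Let $q,b\ge2$ and $t/m\to\gamma$, where $\gamma_{q,b}<\gamma<q-1$. Then there is $c>0$ such that, for all large $m$,

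$$
\nu_I\le e^{-cm}V\qquad\text{and}\qquad\nu_D\ge e^{cm}V.
$$

The reason is that words with nearly uniform substring frequencies become rare in every insertion ball.

Put $p=p(\gamma)\in(p_b,1)$ and $\delta=\theta p=\gamma/(1+\gamma)$. Given $\mathbf y\in\Sigma_q^m$, generate a random word $X=B_1y_1\cdots B_my_m$ from left to right as follows. At each *decision* for $y_j$, write $y_j$ with probability $1-\delta$. Otherwise write a uniformly random block of length $b$ not beginning with $y_j$, and decide again.

Each $B_j$ has a geometric number of blocks, with mean $\gamma$. At a decision, each allowed block has probability $\delta/((q-1)q^{b-1})=pq^{-b}$. Let $\mathrm{occ}_{\mathbf s}(X)$ count the occurrences of $\mathbf s$ as a substring of $X$.

**Lemma 5.** There are an integer $K$ and $\varepsilon>0$ with the following property. For every large $m$ and every $\mathbf y\in\Sigma_q^m$, some word $\mathbf s$ with $1\le|\mathbf s|\le K$ satisfies

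$$
\Big|\tfrac1m\mathbb E\,\mathrm{occ}_{\mathbf s}(X)-(1+b\gamma)q^{-|\mathbf s|}\Big|\ge\varepsilon.
$$

*Proof.* Suppose not. Then there is a sequence of words $\mathbf y$, with lengths $m\to\infty$, along which

$$
\tfrac1m\mathbb E\,\mathrm{occ}_{\mathbf s}(X)\to(1+b\gamma)q^{-|\mathbf s|}\qquad\text{for every nonempty }\mathbf s. \tag{15}
$$

Let $X_j=B_1y_1\cdots B_jy_j$. After passing to a subsequence, all the limits

$$
\tau(\mathbf s;\mathbf v)=\lim\frac1m\sum_{j=1}^{m-|\mathbf v|}\Pr(X_j\text{ ends with }\mathbf s)\,[y_{j+1}\cdots y_{j+|\mathbf v|}=\mathbf v]
$$

exist, and they are nonnegative. Write $\tau(\mathbf s)=\tau(\mathbf s;\varnothing)$. We will express these limits through $F_p$.

**Step 1:** $\tau(\mathbf s)=q^{-|\mathbf s|}$ for every $\mathbf s$.

Let $g_j(\mathbf s)$ be the expected number of decisions for $y_j$ at which the output so far ends with $\mathbf s$. Then $X_j$ ends with $\mathbf sa$ with probability $(1-\delta)g_j(\mathbf s)[y_j=a]$. The expected number of occurrences of $\mathbf sa$ that end at the first symbol of a block of $B_j$ is $\frac\delta{q-1}g_j(\mathbf s)[y_j\ne a]$. Summing over $j$ and dividing by $m$, occurrences of the latter kind have limiting density

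$$
\phi(\mathbf sa)=\frac\gamma{q-1}\sum_{a'\ne a}\tau(\mathbf sa').
$$

We use induction on length, starting from $\tau(\varnothing)=1$. Let $|\mathbf sa|=k$ and assume the claim for shorter words. Then $\phi(\mathbf s')=\gamma q^{-|\mathbf s'|}$ for all shorter nonempty words $\mathbf s'$.

The last $b-1$ symbols of a block are uniform and independent of what precedes them. Fix $1\le i\le b-1$, and consider occurrences of $\mathbf sa$ that end $i$ places after the first symbol of a block. If $i<k$, their density is $q^{-i}\cdot\gamma q^{-(k-i)}=\gamma q^{-k}$. If $i\ge k$, they lie entirely among the uniform symbols, and the density is again $\gamma q^{-k}$.

Subtracting these $b-1$ contributions from (15) leaves

$$
\tau(\mathbf sa)+\frac\gamma{q-1}\sum_{a'\ne a}\tau(\mathbf sa')=(1+\gamma)q^{-k}\qquad\text{for all }a.
$$

Since $\gamma\ne q-1$, subtracting two of these equations shows that $\tau(\mathbf sa)$ does not depend on $a$. Hence it equals $q^{-k}$.

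**Step 2:** if $|\mathbf s|\ge b|\mathbf v|$, then

$$
\tau(\mathbf s;\mathbf v)=q^{-|\mathbf s|-|\mathbf v|}(1-\delta)^{-|\mathbf v|}F_p(\mathbf s;\mathbf v). \tag{16}
$$

Condition on whether $B_j$ is empty. If it is not, its last block is independent of the rest of $X_j$, and removing that block leaves a word distributed as $X_j$. For $|\mathbf s|\ge b$, this gives

$$
\tau(\mathbf sa;\mathbf v)=(1-\delta)\,\tau(\mathbf s;a\mathbf v)+pq^{-b}d(\mathbf s,a)\,\tau(\mathbf s^-a;\mathbf v).
$$

Solve for $\tau(\mathbf s;a\mathbf v)$ and compare with (5). Then (16) follows by induction on $|\mathbf v|$, with Step 1 as the base case.

By Part 2 of Theorem 1, the right side of (16) is negative for some $\mathbf s$ and $\mathbf v$. This contradicts $\tau\ge0$. ∎

*Proof of Theorem 4.* Take $K$ and $\varepsilon$ from Lemma 5, and let

$$
\mathcal T=\Big\{\mathbf x\in\Sigma_q^n:\ \big|\tfrac1m\mathrm{occ}_{\mathbf s}(\mathbf x)-(1+b\gamma)q^{-|\mathbf s|}\big|\le\tfrac\varepsilon3\ \text{ whenever }1\le|\mathbf s|\le K\Big\}.
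$$

Below, $m$ is large and $c_1,c_2,c_3$ are positive constants independent of $\mathbf y$.

For a uniform word, split the occurrence indicators by position modulo $K$ into independent families. Hoeffding's inequality then gives

$$
|\Sigma_q^n\setminus\mathcal T|\le e^{-c_1m}q^n. \tag{17}
$$

Now fix $\mathbf y\in\Sigma_q^m$, and let $\mathbf s$ be the word given by Lemma 5. The number of occurrences of $\mathbf s$ that end within $B_jy_j$ is at most $|B_j|+1$, which has a geometric tail. It depends only on the $B_i$ with $j-K<i\le j$. Split the indices $j$ modulo $K$ and apply Bernstein's inequality for independent subexponential variables. Except with probability $e^{-c_2m}$, we get

$$
|\mathrm{occ}_{\mathbf s}(X)-\mathbb E\,\mathrm{occ}_{\mathbf s}(X)|\le\frac{\varepsilon m}4\qquad\text{and}\qquad\big||X|-n\big|\le\frac{\varepsilon m}4.
$$

Append independent uniform symbols to $X$, and let $X'$ be the first $n$ symbols of the result. Passing from $X$ to $X'$ changes $\mathrm{occ}_{\mathbf s}$ by at most $\big||X|-n\big|$. Hence $\Pr(X'\in\mathcal T)\le e^{-c_2m}$.

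On the other hand, let $\mathbf x\in I_t^b(\mathbf y)$, and take $k\le t$ as in (4). Using (2),

$$
\Pr(X'=\mathbf x)\ge(1-\delta)^m(pq^{-b})^kq^{-(t-k)b}\ge(1-\delta)^mp^tq^{-tb}=\frac{q^{o(m)}}{|I_t^b|}.
$$

It follows that

$$
|I_t^b(\mathbf y)\cap\mathcal T|\le e^{-c_3m}|I_t^b|\qquad\text{for every }\mathbf y\in\Sigma_q^m. \tag{18}
$$

By (18), the weight $e^{c_3m}/|I_t^b|$ on $\mathcal T$ is feasible for the maximum defining $\nu_D$. Also by (18), the weight $2/|I_t^b|$ on the complement of $\mathcal T$ is feasible for the minimum defining $\nu_I$. With (17), these give $\nu_D\ge\frac12e^{c_3m}V$ and $\nu_I\le2e^{-c_1m}V$. ∎

## VI. Conclusion and Further Research

We compared the linear programs for multiple $b$-burst errors with the Hamming bound, for $q,b\ge2$ and burst densities $0<\gamma<q-1$. The insertion program has the Hamming exponent exactly when $\gamma\le\gamma_{q,b}$. The deletion program has it for $\gamma\le\eta_b\gamma_{q,b}$ and loses it above $\gamma_{q,b}$, which locates its transition asymptotically as $b\to\infty$. Three questions remain open.

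- Does Theorem 3 hold with $\eta_b=1$? Our proof leaves a gap because the words in Case 2 of Lemma 4 would need a parameter beyond $p_1$, and we cover them by a counting argument.
- What are the two capacities above $\gamma_{q,b}$? The constant in Theorem 4 comes from a compactness argument and is not explicit.
- What is the exponent of $M_q(n,(t,b))$ itself for a linear number of bursts? Corollary 1 is exact for list decoding, but it is only an upper bound for unique decoding.
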